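\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dt}{\mathrm{det}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Undecidability of prescribed turnpike rates for stochastic backward
linear-quadratic problems with bounded terminal states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Luo gave exponential turnpike estimates, with unspecified exponents, for
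stochastic backward linear-quadratic problems. We show that no algorithm decides
whether these estimates hold with a prescribed exponent, uniformly over terminal states
bounded by one. This is so for a family of exactly controllable problems with rational
coefficients in one fixed, large dimension, all of which have the turnpike property.
For the same family the question is decidable if the terminal states range over the
unit ball of $\R^n$ or of $L^2$. The main step is to prove that boundedness of the
first absolute moment of a linear It\^o equation with one Brownian motion is
undecidable. We also show that, for stabilizable problems that need not be
controllable, one cannot decide whether the worst-case value grows linearly or
exponentially. Finally, for terminal states in $L^p$, $2<p\leqslant\infty$, the best
exponent is not a semialgebraic function of the coefficients, even in dimension two.
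\end{abstract}

\textbf{MSC-classification}: 49N10, 93E20, 93E15, 60H10, 03D35.

\section{Introduction}
Let $W$ be a real Brownian motion on a complete probability space
$(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration
$\{\mathscr F_t\}_{t\geqslant0}$. We study the controlled backward stochastic
differential equation (BSDE)
\begin{equation}\label{state}
dY(t)=[AY(t)+Bu(t)+CZ(t)]dt+Z(t)dW_t,\quad t\in[0,T],\qquad Y(T)=\xi,
\end{equation}
together with the cost
\begin{equation}\label{cost}
J_T(\xi;u)=\frac12\E\int_0^T\big[\langle QY,Y\rangle+\langle NZ,Z\rangle
+\langle Ru,u\rangle\big]dt .
\end{equation}
All matrices are constant, the state $Y$ lies in $\R^n$, and controls are progressively
measurable, square integrable and $\R^m$-valued.

\medskip\noindent
\textbf{Problem (BLQ)$_T$.} Given $\xi\in L^2_{\mathscr F_T}(\Omega;\R^n)$, minimize
$J_T(\xi;\cdot)$. We write $\bar u_T$ for the optimal control, $(\bar Y_T,\bar Z_T)$
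for its state, and $V_T(\xi)$ for the minimum.
\medskip

Backward linear-quadratic (BLQ) problems go back to Dokuchaev and Zhou \cite{DZ}, and
Lim and Zhou \cite{LZ} solved them on a finite horizon. Chen and Luo \cite{CL} began the
study of large horizons, for \emph{bounded} terminal states. They allow affine terms in
\eqref{state} and \eqref{cost}. Our main results are negative, so we set these terms to
zero. The static optimizer and the correction processes of \cite{CL} then vanish. The
\textbf{weak turnpike property} with exponent $\mu>0$ becomes
\begin{equation}\label{weak}
|\E\bar Y_T(t)|+|\E\bar u_T(t)|\leqslant K\big[e^{-\mu t}+e^{-\mu(T-t)}\big],
\qquad t\in[0,T],
\end{equation}
and the \textbf{strong turnpike property} with exponent $\mu$ becomes
\begin{equation}\label{strong}
\E|\bar Y_T(t)|^2+\E|\bar u_T(t)|^2\leqslant K\big[e^{-2\mu t}+e^{-2\mu(T-t)}\big],
\qquad t\in[0,T].
\end{equation}
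Here $K$ does not depend on $T$, and depends on $\xi$ only through a bound for it. The
exponents in \cite{CL} come from Lyapunov inequalities and are not claimed to be
optimal. It is natural to ask for a test that tells, from the coefficients, exactly
which $\mu$ may be used.

Neighbouring results suggest that such a test should exist. For deterministic problems
the rate is governed by the spectrum of the closed-loop matrix \cite{TZ}, and the
turnpike property is tied to stabilizability and detectability \cite{EKPZ,GL}. For
forward stochastic problems, turnpike theorems rest on Riccati equations and mean-square
stability; see Sun, Wang and Yong \cite{SWY} and the later works \cite{SY,JJSY,MWY}. For
\eqref{state} itself, exact controllability is a rank condition \cite{Peng}, and Sun
\cite{Sun} has recently characterized the stabilizability hypothesis of \cite{CL} by a
Hautus test.

We prove that there is no such test. To each integer polynomial $P$ we attach a BLQ
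problem with rational coefficients, as close as we wish to the elementary problem
\[
dY=u\,dt+Z\,dW,\qquad J_T=\frac12\E\int_0^T\big(|Y|^2+|Z|^2+|u|^2\big)dt ,
\]
whose best exponent is $1$. For bounded terminal states, the perturbed problem keeps the
exponent $1$ if and only if $P$ has no integer zero (Theorem \ref{th-rate}). For
deterministic terminal states it always keeps this exponent. Chen and Luo
\cite[Remark 4.5]{CL} point out that a random terminal state turns an auxiliary ODE of
the forward theory into a BSDE. Our theorem shows that the resulting difficulty cannot be
removed. We also prove an undecidability theorem for the growth of the value (Theorem
\ref{th-value}), and we exclude algebraic tests in dimension two (Theorem
\ref{th-alg}).

The first two theorems come from a result on linear It\^o equations: one cannot decide
whether the solutions of $d\X=F\X dt+G\X dW$ are bounded in $L^1$ (Theorem
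\ref{th-ito}). The closest earlier results that we know are in discrete time. Blondel and
Tsitsiklis \cite{BT} showed that boundedness of matrix products is undecidable. Protasov
\cite{Pro} characterized common invariant cones by comparing the growth of the mean norm
of random products with the growth of their mean, and proved that the existence of such a
cone is undecidable. Kiefer \cite{Kie} proved undecidability of a threshold problem for
the $L^1$ distance of hidden Markov models. We take from the last two papers the idea
that a first absolute moment detects a change of sign. In continuous time, undecidability
is known for matrix-exponential semigroups \cite{OPSW} and, very recently, for stability
of homogeneous polynomial vector fields \cite{SLL} and of switched linear systems
\cite{Sw}. Those results do not concern averages over a noise. The encoding of a
Diophantine equation by the sign of an elementary function is Richardson's \cite{Ric}; see
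also \cite{Lac}.

An It\^o equation offers no switching among freely chosen matrices, and its flow is
invertible, so the discrete constructions do not carry over. The new device is a cycle of
linear blocks whose noise intensities depend quadratically on their position. It lets a
single scalar Brownian path evaluate a function of many variables at an arbitrary point
(Lemma \ref{le-sample}).

Section 2 fixes notation and recalls the tools. Section 3 states the results, and
Section 4 proves them.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_p$
for the norm of $L^p(\Omega)$, and $p'$ for the exponent conjugate to $p$. The letter $K$
denotes positive constants that may change from line to line. They never depend on $T$,
$t$ or $\xi$.

For $p\in[2,\infty]$ let $\Xi_p(T)$ be the unit ball of
$L^p_{\mathscr F_T}(\Omega;\R^n)$. We also allow the symbol $p=\dt$, and let
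$\Xi_{\dt}(T)$ be the unit ball of $\R^n$. Thus
$\Xi_{\dt}\subset\Xi_\infty\subset\Xi_2$, and the setting of \cite{CL} is $p=\infty$. For
a random matrix or vector $M$ put
\[
\nu_p(M)=\|M\|_{p'}\quad(2\leqslant p\leqslant\infty),\qquad \nu_{\dt}(M)=|\E M| .
\]
Each $\nu_p$ is a seminorm, is at most $\|\cdot\|_2$, and is submultiplicative on
independent factors.

\subsection{The optimal pair of the BLQ problem}
The following is due to Lim and Zhou \cite{LZ}.

\begin{lemma}\label{le-LZ}
Let $Q,N,R$ be positive definite. The equation
\begin{equation}\label{ric}
\dot\Sigma=-\Sigma A^\top-A\Sigma-\Sigma Q\Sigma+BR^{-1}B^\top
+C(I+\Sigma N)^{-1}\Sigma C^\top,\qquad\Sigma(0)=0,
\end{equation}
has a unique positive semidefinite solution on $[0,\infty)$. Put
\[
\Sigma_T(t)=\Sigma(T-t),\qquad A_T=-(A+\Sigma_TQ)^\top,\qquad
C_T=-[C(I+\Sigma_TN)^{-1}]^\top,
\]
and let $(\psi,\beta)$ and $X$ solve
\begin{align*}
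d\psi&=-(A_T^\top\psi+C_T^\top\beta)dt+\beta\,dW,&\psi(T)&=\xi,\\
dX&=(A_TX+Q\psi)dt+[C_TX+N(I+\Sigma_TN)^{-1}\beta]dW,&X(0)&=0.
\end{align*}
Then Problem (BLQ)$_T$ has a unique optimal control, and
\begin{equation}\label{opt}
\bar u_T=R^{-1}B^\top X,\qquad \bar Y_T=\psi-\Sigma_TX .
\end{equation}
\end{lemma}
We always use the continuous version \eqref{opt} of $\bar u_T$.

\subsection{Linear SDEs and BSDEs}
Let $\mathcal A(\cdot),\mathcal C(\cdot)$ be bounded and deterministic, and let
$\Psi(s,\cdot)$ solve $d\Psi=\mathcal A\Psi dt+\mathcal C\Psi dW$ with $\Psi(s,s)=I$. The
matrix $\Psi(s,t)$ is invertible and independent of $\mathscr F_s$. If
$d\psi=-(\mathcal A^\top\psi+\mathcal C^\top\beta)dt+\beta dW$ and $\psi(T)=\xi$, then
It\^o's formula gives $\psi(t)=\E[\Psi(t,T)^\top\xi\,|\,\mathscr F_t]$. Hence
\begin{equation}\label{dual}
\frac1n\nu_p(\Psi(t,T))\leqslant\sup_{\xi\in\Xi_p(T)}|\E\psi(t)|
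\leqslant\sup_{\xi\in\Xi_p(T)}\|\psi(t)\|_2\leqslant\nu_p(\Psi(t,T)).
\end{equation}
The last inequality is the conditional H\"older inequality. The first follows by applying
$\sup_\xi\E\langle\xi,\Psi e\rangle=\nu_p(\Psi e)$ to the coordinate vectors $e$.
It\^o's formula for $|\psi|^2$ and Young's inequality also give
\begin{equation}\label{energy}
\E\int_0^t|\beta|^2ds\leqslant2\E|\psi(t)|^2+K\,\E\int_0^t|\psi|^2ds .
\end{equation}

For constant coefficients $(\mathcal A,\mathcal C)=(F,G)$ we write $\Phi(s,t)$ for
$\Psi(s,t)$ and $\Phi(t)=\Phi(0,t)$, so that
\begin{equation}\label{Phi}
d\Phi=F\Phi\,dt+G\Phi\,dW,\qquad\Phi(0)=I,\qquad\E\Phi(t)=e^{tF}.
\end{equation}
Replacing $(F,G)$ by $(\epsilon^2F,\epsilon G)$ replaces $\Phi(t)$, in law, by
$\Phi(\epsilon^2t)$.

We need the easy half of the support theorem \cite{SV}. We include its short proof, which
uses the representation of Doss \cite{Doss}.

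\begin{lemma}\label{le-supp}
Let $H=F-\frac12G^2$ and $H(w)=e^{-wG}He^{wG}$. If $\tau_0,\dots,\tau_h>0$ have sum $t$
and $v,v',w_0,\dots,w_h$ are real, then
$e^{vG}e^{\tau_hH(w_h)}\cdots e^{\tau_0H(w_0)}e^{v'G}$ lies in the support of the law of
$\Phi(t)$.
\end{lemma}
\begin{proof}
For bounded measurable $w:[0,t]\to\R$ let $\dot U_w=H(w(\cdot))U_w$, $U_w(0)=I$, and put
$\Phi[w]=e^{w(t)G}U_w(t)$. By It\^o's formula, $\Phi(t)=\Phi[W]$. By Gronwall's
inequality, $w\mapsto\Phi[w]$ is continuous under bounded pointwise convergence. Wiener
measure has full support among the continuous paths starting at $0$. So $\Phi[w]$ lies in
the support of $\Phi(t)$ for each such path, and by approximation for each step function
with $w(0)=0$. Take the step function with successive values $w_j+v'$ on intervals of
lengths $\tau_j$, and with $w(t)=v+v'$.
\end{proof}

\subsection{Diophantine equations and semialgebraic sets}
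We use the Davis--Putnam--Robinson--Matiyasevich theorem in the following form
\cite{Mat}.

\begin{lemma}\label{le-H10}
There are $k,D\geqslant1$ such that no algorithm decides whether a given
$P\in\mathbb Z[x_1,\dots,x_k]$ of degree at most $D$ has a zero in $\mathbb Z^k$.
\end{lemma}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by
real polynomial inequalities. A function is semialgebraic if its graph is. By the
Tarski--Seidenberg theorem, quantifiers over real variables preserve this class, and for
rational coefficients they can be eliminated effectively. By Puiseux's theorem, a bounded
semialgebraic function of $a\in[1,\infty)$ equals $h(a^{-1/l})$ for large $a$, where
$l\geqslant1$ is an integer and $h$ is holomorphic near $0$. See \cite{BCR} for these
facts.

\section{Main results}
The hypotheses of \cite{CL} are the following.

\medskip\noindent
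\textbf{(H1)} Some constant linear feedback $(u,Z)=(\Theta_1Y,\Theta_2Y)$ makes the
forward equation $dY=(AY+Bu+CZ)dt+ZdW$ exponentially stable in mean square.

\medskip\noindent
\textbf{(H2)} $Q$, $N$ and $R$ are symmetric and positive definite.

\medskip
For $F,G\in\R^{n\times n}$ with $|F|+|G|^2\leqslant\frac14$, let $\mathcal P(F,G)$ be the
BLQ problem with $m=n$ and
\begin{equation}\label{family}
A=-F^\top,\quad C=-2G^\top,\quad B=Q=N=I,\quad R^{-1}=I-F-F^\top-2G^\top G .
\end{equation}
It satisfies (H2), since $R^{-1}\geqslant\frac12I$. It satisfies (H1), with $u=-(A+I)Y$
and $Z=0$. Since $B=I$, it is exactly controllable in the sense of \cite{Peng}. Its
coefficients are rational when $F$ and $G$ are.

\begin{definition}
An exponent $\mu>0$ is \emph{weakly} (respectively \emph{strongly}) \emph{admissible for}
$\Xi_p$ if \eqref{weak} (respectively \eqref{strong}) holds with one constant $K$ for all
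$T>0$ and all $\xi\in\Xi_p(T)$.
\end{definition}
One obtains the same notion by letting $K$ depend on a family $\xi_T\in\Xi_p(T)$, $T>0$,
because a nearly worst $\xi_T$ can be chosen for each $T$.

\begin{lemma}\label{le-crit}
Let $p\in[2,\infty]\cup\{\dt\}$ and $\mu>0$. For $\mathcal P(F,G)$ the following are
equivalent:
\begin{itemize}
\item[(a)] $\mu$ is weakly admissible for $\Xi_p$;
\item[(b)] $\mu$ is strongly admissible for $\Xi_p$;
\item[(c)] $\sup_{t\geqslant0}e^{(\mu-1)t}\nu_p(\Phi(t))<\infty$, with $\Phi$ as in
\eqref{Phi}.
\end{itemize}
They always hold for $\mu\leqslant\frac34$.
\end{lemma}

So each $\mathcal P(F,G)$ has both turnpike properties, and for these problems we simply
say \emph{admissible}. The first theorem is our main result.

\begin{theorem}\label{th-rate}
Let $k,D\geqslant1$ and $n=1+(k+2)(2k+3)\binom{2D+k+1}{k+1}$. Given
$P\in\mathbb Z[x_1,\dots,x_k]$ of degree at most $D$ and a rational
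$\varepsilon\in(0,\frac14]$, one can compute $F,G\in\mathbb Q^{n\times n}$ with
$|F|+|G|^2\leqslant\varepsilon$ such that $\mathcal P(F,G)$ has the following properties.
\begin{itemize}
\item[(i)] The set of exponents admissible for $\Xi_{\dt}$ is $(0,1]$.
\item[(ii)] If $P$ has no integer zero, the set of exponents admissible for $\Xi_\infty$
is $(0,1]$.
\item[(iii)] If $P$ has an integer zero, there is $\delta>0$ such that no $\mu>1-\delta$
is admissible for $\Xi_\infty$.
\end{itemize}
Consequently there is a fixed dimension in which no algorithm decides whether $\mu=1$ is
weakly (or strongly) admissible for $\Xi_\infty$, even among exactly controllable
rational problems satisfying (H1)--(H2).
\end{theorem}

It rests on the following theorem.

\begin{theorem}\label{th-ito}
With $P$ and $n$ as above, one can compute $F,G\in\mathbb Q^{n\times n}$ such that
$1\leqslant|e^{tF}|\leqslant K$ for all $t\geqslant0$, and:
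\begin{itemize}
\item[(i)] if $P$ has no integer zero, then $\sup_{t\geqslant0}\E|\Phi(t)|<\infty$;
\item[(ii)] if $P$ has an integer zero, then $\E|\Phi(t)|\geqslant K^{-1}e^{\delta t}$
for some $\delta>0$ and all $t\geqslant0$.
\end{itemize}
In particular, boundedness of the first absolute moment of \eqref{Phi} is undecidable in
some fixed dimension.
\end{theorem}

The next theorem concerns the worst-case value
$\bar V(T)=\sup_{\xi\in\Xi_\infty(T)}V_T(\xi)$ under (H1)--(H2) alone.

\begin{theorem}\label{th-value}
With $P$ and $n$ as above, one can compute a rational BLQ problem of dimension at most
$n$, with $B=0$, which satisfies (H1)--(H2) and has the following property for
$T\geqslant1$. If $P$ has no integer zero, then $T/2\leqslant\bar V(T)\leqslant KT$.
Otherwise $\bar V(T)\geqslant K^{-1}e^{\delta T}$ for some $\delta>0$. Hence, under
(H1)--(H2), it is undecidable whether $\sup_{T\geqslant1}\bar V(T)/T<\infty$.
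\end{theorem}

\begin{remark}
In our homogeneous setting, \cite[Theorem 3.5]{CL} would give $V_T(\xi)/T\to0$ under
(H1)--(H2). Theorems 3.4--3.6 of that version need a further assumption. For instance,
$n=m=1$, $A=-1$, $B=C=0$, $Q=N=R=1$ satisfies (H1)--(H2), yet $\xi=1$ gives
$\bar Y_T(t)=e^{T-t}$. The cause is the strict positivity of $\Sigma_T$ asserted in
\cite[Lemma 2.1(iii)]{CL}, which fails when $B=0$. This issue does not affect the family
\eqref{family}, and our proofs use no theorem of \cite{CL}.
\end{remark}

The dimension in Theorem \ref{th-rate} is large. The last theorem shows that algebraic
tests fail much earlier. Let $\mathcal T^n_p$ be the set of triples $(F,G,\mu)$ such that
$F,G\in\R^{n\times n}$, $|F|+|G|^2\leqslant\frac14$, and $\mu$ is admissible for $\Xi_p$
in $\mathcal P(F,G)$.

\begin{theorem}\label{th-alg}
Let $p\in[2,\infty]\cup\{\dt\}$. The set $\mathcal T^n_p$ is semialgebraic if and only if
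$n=1$ or $p\in\{2,\dt\}$. For $p\in\{2,\dt\}$, membership of rational points is decidable
in every dimension.
\end{theorem}

Thus, for $n\geqslant2$ and $2<p\leqslant\infty$, no finite system of algebraic Riccati
equations, matrix inequalities, and rank or eigenvalue conditions with semialgebraic data
describes the admissible exponents.

\begin{remark}
Theorem \ref{th-rate} is about exact comparison with a given exponent. It does not
exclude numerical approximation of the best exponent. We also leave open whether, for
general uncontrollable problems, the existence of \emph{some} admissible exponent is
decidable.
\end{remark}

\section{The turnpike exponent}
\subsection{The Riccati equation and the closed-loop system}
\begin{proof}[Proof of Lemma \ref{le-crit}]
\textbf{Step 1. (The Riccati equation)} The choice of $R$ in \eqref{family} makes $I$ an
equilibrium of \eqref{ric}. The difference $\Pi=I-\Sigma$ satisfies
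\[
\dot\Pi=-(I+\Sigma)\Pi+\Pi F+F^\top\Pi+2G^\top(I+\Sigma)^{-1}\Pi G,\qquad\Pi(0)=I .
\]
Since $\Sigma\geqslant0$,
\[
\tfrac12\tfrac{d}{ds}\operatorname{tr}\Pi^2\leqslant(-1+2|F|+2|G|^2)\operatorname{tr}\Pi^2
\leqslant-\tfrac12\operatorname{tr}\Pi^2 ,
\]
so $|\Pi(s)|\leqslant\sqrt n\,e^{-s/2}$. Here $A_T=F-\Sigma_T$ and
$C_T=2(I+\Sigma_T)^{-1}G$. Therefore
\begin{equation}\label{close}
|A_T(t)-(F-I)|+|C_T(t)-G|\leqslant Ke^{-(T-t)/2}.
\end{equation}
Let $\Psi_T$ be the fundamental solution for $(A_T,C_T)$. The number
$\phi(s)=\nu_p(\Psi_T(T-s,T))$ does not depend on $T\geqslant s$. We show that each of
(a), (b), (c) is equivalent to
\begin{equation}\label{cprime}
\sup_{s\geqslant0}e^{\mu s}\phi(s)<\infty .
\end{equation}

\textbf{Step 2. (The turnpike estimates)} Jensen's inequality shows that (b) implies (a).
Assume (a). By \eqref{opt}, $\psi=\bar Y_T+\Sigma_TR\bar u_T$. Taking $T=2s$ and $t=s$ in
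\eqref{weak} gives $|\E\psi(s)|\leqslant Ke^{-\mu s}$ for all $\xi\in\Xi_p(2s)$. Then
\eqref{dual} yields \eqref{cprime}.

Now assume \eqref{cprime}. By \eqref{dual} and \eqref{energy},
\[
\E|\psi(t)|^2+\E\int_0^t(|\psi|^2+|\beta|^2)ds\leqslant Ke^{-2\mu(T-t)} .
\]
It\^o's formula and \eqref{close} give, for almost every $t$,
\[
\tfrac{d}{dt}\E|X|^2\leqslant\big(-1+2|F|+2|G|^2+Ke^{-(T-t)/2}\big)\E|X|^2
+\E|\psi|^2+2\E|\beta|^2 .
\]
The bracket is at most $Ke^{-(T-t)/2}$, whose integral over $[0,T]$ is bounded. As
$X(0)=0$, Gronwall's inequality gives $\E|X(t)|^2\leqslant Ke^{-2\mu(T-t)}$. So (b)
follows from \eqref{opt}.

\textbf{Step 3. (Removing the time dependence)} For integers $1\leqslant j\leqslant T$
put
\[
M_j=e^{\mu-1}\Phi(T-j,T-j+1),\qquad M_j'=e^{\mu}\Psi_T(T-j,T-j+1).
\]
The pairs $(M_j,M'_j)$ are independent and their laws do not depend on $T$. The $M_j$ are
identically distributed. By \eqref{close} and the usual $L^2$ estimate for SDEs on a unit
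interval, $\nu_p(M_j'-M_j)\leqslant Ke^{-j/2}$. For integers $h,l\geqslant0$ set
\[
\alpha_h=\nu_p(M_1\cdots M_h),\qquad \alpha^l_h=\nu_p(M'_{l+1}\cdots M'_{l+h}).
\]
By submultiplicativity, (c) says that $(\alpha_h)$ is bounded, and \eqref{cprime} says
that $(\alpha^0_h)$ is bounded. Replacing the factors one at a time gives
\begin{equation}\label{tele}
|\alpha^l_h-\alpha_h|\leqslant Ke^{-l/2}\sum_{j=1}^h\alpha^l_{j-1}\,e^{-j/2}\,\alpha_{h-j},
\end{equation}
with $K$ independent of $h$ and $l$. By the discrete Gronwall inequality, for every
$r\geqslant1$,
\begin{equation}\label{gron}
\sup_hr^{-h}\alpha_h<\infty\quad\Longrightarrow\quad\sup_{h,l}r^{-h}\alpha_h^l<\infty .
\end{equation}
The case $r=1$ shows that (c) implies \eqref{cprime}.

Conversely, suppose that $(\alpha_h)$ is unbounded. Let
$\rho=\limsup\alpha_h^{1/h}\in[1,\infty)$ and $r=\max\{1,\rho e^{-1/8}\}$. Then
$r^{-h}\alpha_h$ is unbounded. Also $re^{1/4}>\rho$, so \eqref{gron} gives
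$\alpha^l_j\leqslant K(re^{1/4})^j$ for all $j,l$. Consider the infinitely many $h$ at
which $r^{-h}\alpha_h$ exceeds all its earlier values. Along them $\alpha_h\to\infty$ and
$\alpha_{h-j}\leqslant r^{-j}\alpha_h$. So \eqref{tele} gives
\[
|\alpha^l_h-\alpha_h|\leqslant Ke^{-l/2}\alpha_h\sum_{j\geqslant1}e^{-j/4}
\leqslant\tfrac12\alpha_h
\]
once $l$ is fixed large enough. Thus $(\alpha^l_h)_h$ is unbounded.

Let $\Lambda=M_1'\cdots M_l'$. There is $c_l>0$ such that
$\nu_p(\Lambda M)\geqslant c_l\nu_p(M)$ for all $M$ independent of $\Lambda$. For
$p\ne\dt$ this follows from $|\Lambda M|\geqslant|\Lambda^{-1}|^{-1}|M|$. For $p=\dt$ it
holds because $\E\Lambda$ is the transition matrix of a linear ODE, hence invertible. So
$\alpha^0_{l+h}\geqslant c_l\alpha^l_h$, and \eqref{cprime} fails.

Finally, $\E|\Phi(t)z|^2\leqslant e^{(2|F|+|G|^2)t}|z|^2\leqslant e^{t/2}|z|^2$. Hence
(c) holds for $\mu\leqslant\frac34$.
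\end{proof}

\subsection{The It\^o equation attached to a polynomial}\label{ss-ito}
Fix $P\in\mathbb Z[x_1,\dots,x_k]$ of degree at most $D$. Let $\|P\|$ be the sum of the
absolute values of its coefficients, and let
$\widetilde P(x)=x_{k+1}^DP(x_1/x_{k+1},\dots,x_k/x_{k+1})$. On $\R^{k+1}$ define
\[
g(x)=\widetilde P(x)^2+(x_{k+1}-6)^2-1
+5\cdot2^D(1+D\|P\|)^2(1+|x|^2)^D\sum_{j=1}^{k+1}(1-\cos x_j).
\]
Note that $g(0)=35$. The next lemma is a variant of Richardson's argument \cite{Ric}.

\begin{lemma}\label{le-g}
The function $g$ takes a negative value if and only if $P$ has an integer zero.
\end{lemma}
\begin{proof}
If $P(y)=0$ with $y\in\mathbb Z^k$, then $g(2\pi y,2\pi)=(2\pi-6)^2-1<0$.

Conversely, let $g(x)<0$. Then $|\widetilde P(x)|<1$ and $|x_{k+1}-6|<1$. Let $2\pi y$ be
a point of $2\pi\mathbb Z^{k+1}$ nearest to $x$. We have $1-\cos v\geqslant v^2/5$ for
$|v|\leqslant\pi$, and $(1+|x|)^2\leqslant2(1+|x|^2)$. Hence
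\[
|x-2\pi y|\leqslant(1+D\|P\|)^{-1}(1+|x|)^{-D}\leqslant1 .
\]
So $2\pi y_{k+1}\in(4,8)$, that is, $y_{k+1}=1$. On the segment from $x$ to $2\pi y$ we
have $|\nabla\widetilde P|\leqslant D\|P\|(1+|x|)^{D-1}$. Therefore
$(2\pi)^D|P(y_1,\dots,y_k)|=|\widetilde P(2\pi y)|\leqslant2$, and the integer
$P(y_1,\dots,y_k)$ is zero.
\end{proof}

Let $\V$ be the space of functions on $\R^{k+1}$ with basis
\[
x^\alpha,\qquad x^\alpha\cos x_j,\qquad x^\alpha\sin x_j
\qquad(\deg x^\alpha\leqslant2D,\ 1\leqslant j\leqslant k+1).
\]
We identify each function with its coordinate vector. Then $g\in\V$ is an integer vector,
and $f(0)=c^\top f$ for an integer vector $c$. Let $\V_+$ be the closed convex cone of
nonnegative functions in $\V$. Every $f\in\V$ is dominated by a multiple of
$(1+|x|^2)^D\in\V$, so $\V_+$ spans $\V$.

Put $d=k+2$. Let $\partial_1,\dots,\partial_{d-1}$ be the partial derivatives on $\V$,
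and define
\[
\partial_d=-(\partial_1+\dots+\partial_{d-1}).
\]
These are commuting integer matrices. Each $e^{w\partial_j}$ is a translation of the
argument. So it preserves $\V_+$, and $|e^{w\partial_j}|\leqslant K(1+|w|)^{2D}$.

The state space is $\R^n=\R\times\V^d$, whose dimension is that in Theorem
\ref{th-rate}. We write $z=(z^0,z^1,\dots,z^d)=(z^0,z')$ and $e_0=(1,0,\dots,0)$. The
blocks are joined in a cycle by $n\times n$ matrices $\Gamma_0,\dots,\Gamma_d$, each with
a single nonzero block:
\begin{itemize}
\item $\Gamma_0z$ has $z^0g$ in block $1$;
\item $\Gamma_jz$ has $z^j$ in block $j+1$, for $1\leqslant j<d$;
\item $\Gamma_dz$ has $c^\top z^d$ in block $0$.
\end{itemize}
Put $\Gamma=\sum_j\Gamma_j$ and
\[
\gamma_j=j(d+1-j),\qquad G_j=\gamma_jI+\partial_j,\qquad G=\diag(0,G_1,\dots,G_d).
\]
Compute an integer $\kappa\geqslant2+|G|^2+d|c||g|$. The matrices
$\Lambda_j=\kappa I-\frac12G_j^2$ satisfy $|\Lambda_j^{-1}|\leqslant1$. Define
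\[
\ell_j^\top=c^\top\Lambda_d^{-1}\cdots\Lambda_j^{-1},\qquad
\ell=(1,\ell_1,\dots,\ell_d),\qquad\eta=\ell_1^\top g,
\]
and finally
\begin{equation}\label{FG}
H_\circ=-\diag(\eta,\kappa I,\dots,\kappa I),\qquad H=H_\circ+\Gamma,\qquad
F=H+\tfrac12G^2 .
\end{equation}
All these objects are rational and computable from $P$. In this subsection $\Phi$ is the
solution of \eqref{Phi} for this pair $(F,G)$. We write $F'$ for $F$ with row and column
$0$ deleted.

\begin{lemma}\label{le-mean}
We have $\ell^\top F=0$, so $\ell^\top\Phi(\cdot)z$ is a martingale for every $z$.
Moreover, $e^{tF'}\to0$ as $t\to\infty$, and $1\leqslant|e^{tF}|\leqslant K$ for
$t\geqslant0$.
\end{lemma}
\begin{proof}
The blocks of $\ell^\top F$ are $-\eta+\ell_1^\top g$, then
$-\ell_j^\top\Lambda_j+\ell_{j+1}^\top$ for $1\leqslant j<d$, and
$c^\top-\ell_d^\top\Lambda_d$. All of them vanish. In particular
$\ell^\top e^{tF}=\ell^\top$, so $|e^{tF}|\geqslant1$.

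Let $\tilde g=(g,0,\dots,0)\in\V^d$ and $F''=F'-\tilde g(\ell')^\top$. Both
$|F'+\kappa I|$ and $|F''+\kappa I|$ are at most $\frac12|G|^2+1+d|c||g|<\kappa$. Hence
$e^{tF'}$ and $e^{tF''}$ decay exponentially. For $z(t)=e^{tF}z$ we have
$z^0(t)=\ell^\top z-(\ell')^\top z'(t)$, and so
$\dot z'(t)=F''z'(t)+(\ell^\top z)\tilde g$. Thus $z'(t)$ and $z^0(t)$ are bounded.
\end{proof}

The next lemma is the heart of the construction. We let the Brownian path climb a
staircase with $d+1$ widely separated levels. Because $\gamma_j$ is quadratic in $j$, the
waiting times can be chosen so that only the link $\Gamma_j$ acts on level $j$. The
heights of the steps then translate $g$.

\begin{lemma}\label{le-sample}
Let $z\in\R^n$, $t>0$, and let $\mathcal I\subset\R$ be a closed interval, possibly
unbounded or a single point. If $\ell^\top\Phi(t)z\in\mathcal I$ almost surely, then
\[
(1+s\,g(x))\,z^0\in\mathcal I\qquad\text{for all }s\geqslant0,\ x\in\R^{d-1}.
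\]
\end{lemma}
\begin{proof}
As $\mathcal I$ is closed, we may assume $s>0$.

\textbf{Step 1. (The staircase)} Put $r=s^{1/(d+1)}$, $x_d=0$, $b_0=0$ and
$b_j=x_1+\dots+x_j$. Let
\[
\theta=\frac1{d+1}\sum_{h=0}^dh^2=\frac{d(2d+1)}6 .
\]
For $L>0$ and $0\leqslant j\leqslant d$ define
\[
w_j=jL+b_j,\qquad \tau_j=r\exp\{(dj-j^2-\theta)L-(2j-d)b_j\},
\]
and let $M_L=e^{\tau_dH(w_d)}\cdots e^{\tau_0H(w_0)}$. Since
$dj-j^2\leqslant d^2/4<\theta$, the total time $t_L=\sum_j\tau_j$ tends to $0$ as
$L\to\infty$. We claim that
\begin{equation}\label{limit}
\lim_{L\to\infty}e_0^\top M_Le_0=1+s\,g(x).
\end{equation}

\textbf{Step 2. (One link on each level)} Put
$\sigma_i=\exp\{L\sum_{h=0}^{i-1}(h^2-\theta)\}$. Then $\sigma_0=\sigma_{d+1}=1$ and
$\gamma_0=\gamma_{d+1}=0$, so the index $d+1$ may stand for block $0$. Let
$S=\diag(1,S_1,\dots,S_d)$, where
\[
S_i=\sigma_i\,e^{-w_{i-1}\partial_i}\prod_{h=1}^{i-1}e^{(L+x_h)\partial_h}.
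\]
Conjugation by $S$ does not change $e_0^\top M_Le_0$. Since $H_\circ$ commutes with $G$
and $S$,
\[
\tau_jS^{-1}H(w_j)S=\tau_jH_\circ+\sum_{i=0}^d\Gamma_{ij},\qquad
\Gamma_{ij}=\tau_jS^{-1}e^{-w_jG}\,\Gamma_i\,e^{w_jG}S .
\]
The matrix $\Gamma_{ij}$ is obtained from $\Gamma_i$ by composing with a bounded number
of translations of size $O(L)$ and multiplying by a scalar. As
$\gamma_i-\gamma_{i+1}=2i-d$, that scalar is
\[
\tau_j\,\frac{\sigma_i}{\sigma_{i+1}}\,e^{(2i-d)w_j}
=r\exp\{-(i-j)^2L+2(i-j)b_j\}.
\]
The translations have norms of polynomial growth in $L$. Hence $\Gamma_{ij}\to0$ for
$i\ne j$.

For $i=j$ the scalar equals $r$. If $j<d$, the translations cancel, because $w_0=0$ and
$w_j-w_{j-1}=L+x_j$. So $\Gamma_{jj}=r\Gamma_j$. If $j=d$, they combine to
\[
\prod_{h=1}^de^{(L+x_h)\partial_h}=e^{x_1\partial_1+\dots+x_{d-1}\partial_{d-1}},
\]
since $\partial_1+\dots+\partial_d=0$. So $\Gamma_{dd}=r\widetilde\Gamma$, where
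$\widetilde\Gamma$ evaluates block $d$ at the point $x$ and puts the result in block $0$.
The matrices $\Gamma_j$ and $\widetilde\Gamma$ have square zero, and
$\tau_jH_\circ\to0$. Therefore
\[
S^{-1}M_LS\longrightarrow(I+r\widetilde\Gamma)(I+r\Gamma_{d-1})\cdots(I+r\Gamma_0).
\]
Only the identity and the full cycle contribute to the $(0,0)$ entry of this product.
That entry is $1+r^{d+1}g(x)$, which proves \eqref{limit}.

\textbf{Step 3. (Conclusion)} Since $\gamma_j>0$ for $1\leqslant j\leqslant d$, we have
$e^{vG}\to e_0e_0^\top$ as $v\to-\infty$. By Lemma \ref{le-supp}, the support of
$\Phi(t_L)$ thus contains $e_0e_0^\top M_Le_0e_0^\top$. For large $L$ we have
$t_L\leqslant t$, and the martingale property gives $\ell^\top\Phi(t_L)z\in\mathcal I$
almost surely. As $\ell^\top e_0=1$, it follows that
$(e_0^\top M_Le_0)z^0\in\mathcal I$. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-ito}]
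Take $(F,G)$ from \eqref{FG}. Lemma \ref{le-mean} gives the bounds on $e^{tF}$. Write
$\X(t)=\Phi(t)z$.

(i) Suppose that $P$ has no integer zero, so that $g\in\V_+$ by Lemma \ref{le-g}. The
closed convex cone $\mathcal K=[0,\infty)\times\V_+^d$ is preserved by $\Gamma$ and by
\[
\Phi_\circ(s,t)=\exp\{(t-s)H_\circ+(W_t-W_s)G\}.
\]
By variation of constants,
\begin{equation}\label{voc}
\X(t)=\Phi_\circ(0,t)z+\int_0^t\Phi_\circ(s,t)\,\Gamma\X(s)\,ds .
\end{equation}
Let $z\in\mathcal K$. Solving \eqref{voc} pathwise by Picard iteration shows that
$\X(t)\in\mathcal K$. In particular $\E|\X^0(t)|=\E\X^0(t)=(e^{tF}z)^0$, which is
bounded. For $1\leqslant j\leqslant d$,
\[
\E|e^{-\kappa t+W_tG_j}|\leqslant2e^{(|G|^2/2-\kappa)t}\leqslant2e^{-2t}.
\]
Independence of increments and \eqref{voc} now give
\[
\E|\X^j(t)|\leqslant2e^{-2t}|z^j|+2|\Gamma_{j-1}|\int_0^te^{-2(t-s)}\E|\X^{j-1}(s)|\,ds .
\]
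By induction on $j$, $\E|\X(t)|$ is bounded. Since $\mathcal K$ spans $\R^n$, so is
$\E|\Phi(t)|$.

(ii) Suppose that $P$ has an integer zero, so that $g(x)<0$ for some $x$. Apply Lemma
\ref{le-sample} with $\mathcal I=[0,\infty)$, once with $s=0$ and once with $s$ large. We
obtain, for all $t>0$ and $y\in\R^n$,
\begin{equation}\label{sign}
\ell^\top\Phi(t)y\geqslant0\ \text{ a.s.}\quad\Longrightarrow\quad y^0=0 .
\end{equation}

Consider the seminorm $\mathcal N(z)=\E|\ell^\top\Phi(1)z|$. It is at least $1$ on the
hyperplane $\ell^\top z=1$. Suppose that $\mathcal N(z)=1$ at a point of this hyperplane.
Then $\ell^\top\X(1)\geqslant0$ almost surely. For $0\leqslant t<1$ we have
$\X(1)=\Phi(t,1)\X(t)$ with independent factors. So Fubini's theorem and \eqref{sign}
give $\X^0(t)=0$ almost surely. Hence $(e^{tF}z)^0=0$ on $[0,1)$, and by analyticity for
all $t$. Then $e^{tF}z=(0,e^{tF'}z')\to0$, which contradicts $\ell^\top e^{tF}z=1$.

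A seminorm on $\R^n$ attains its infimum over an affine subspace, as one sees by passing
to the quotient by its kernel. So there is $\varrho>1$ with
$\mathcal N(z)\geqslant\varrho|\ell^\top z|$ for all $z$. Conditioning at integer times
gives $\E|\ell^\top\X(h+1)|\geqslant\varrho\,\E|\ell^\top\X(h)|$. Since $|\ell^\top\X|$
is a submartingale,
\begin{equation}\label{growth}
\E|\ell^\top\Phi(t)e_0|\geqslant\varrho^{\,t-1},\qquad t\geqslant0 .
\end{equation}
This proves (ii). The last assertion follows from Lemma \ref{le-H10}.
\end{proof}

\subsection{The weak and strong turnpike properties}
\begin{proof}[Proof of Theorem \ref{th-rate}]
Take $(F,G)$ from Theorem \ref{th-ito}. Compute a rational $\epsilon>0$ with
$\epsilon^2(|F|+|G|^2)\leqslant\varepsilon$, and replace $(F,G)$ by
$(\epsilon^2F,\epsilon G)$. By scaling, the conclusions of Theorem \ref{th-ito} remain
true, with a different $\delta$. We apply Lemma \ref{le-crit}(c).

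Since $1\leqslant\nu_{\dt}(\Phi(t))\leqslant K$, we get (i). If $P$ has no integer zero,
then $1\leqslant|e^{tF}|\leqslant\nu_\infty(\Phi(t))\leqslant K$, which gives (ii).
Otherwise $\nu_\infty(\Phi(t))\geqslant K^{-1}e^{\delta t}$, which gives (iii). For the
last assertion take $k$ and $D$ from Lemma \ref{le-H10}.
\end{proof}

\subsection{The value function}
\begin{proof}[Proof of Theorem \ref{th-value}]
Let $F,G,\ell$ be as in Section \ref{ss-ito}. Let $\mathcal O$ be the smallest subspace
that contains $\ell$ and is invariant under $F^\top$ and $G^\top$. Compute a rational
matrix $O$ whose rows form a basis of $\mathcal O$, and rational $\hat F,\hat G,\hat\ell$
with
\[
OF=\hat FO,\qquad OG=\hat GO,\qquad\ell^\top=\hat\ell^\top O .
\]
The map $O$ is onto, $\hat\ell^\top\hat F=0$, and the fundamental solution for
$(\hat F,\hat G)$ satisfies $\hat\Phi O=O\Phi$. So $\E|\hat\Phi(t)|$ is bounded if $P$
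has no integer zero. Otherwise it grows exponentially, by \eqref{growth}. We take
\[
A=-\hat F^\top,\quad C=-\hat G^\top,\quad m=1,\quad B=0,\quad Q=N=I,\quad R=1 .
\]
Clearly (H2) holds.

\textbf{Step 1. (Stabilizability)} We claim that $\hat\ell^\top\hat\Phi(1)y$ has positive
variance for every $y\ne0$. Suppose that it is almost surely constant, and write $y=Oz$.
By Lemma \ref{le-sample} with $x=0$, the constant equals $(1+35s)z^0$ for all
$s\geqslant0$, so it is zero. Hence the martingale $\ell^\top\Phi(\cdot)z$ vanishes on
$[0,1]$. The vectors $v$ for which $v^\top\Phi(\cdot)z$ vanishes on $[0,1]$ form a
subspace. It is invariant under $F^\top$ and $G^\top$, because the drift and diffusion
coefficients of the zero process vanish. So it contains $\mathcal O$. At time $0$ this
gives $y=Oz=0$, which proves the claim.

Let $U(t)=\E[\hat\Phi(t)^\top\hat\ell\hat\ell^\top\hat\Phi(t)]$ and
$S=\int_0^1U(t)dt$. The claim says that $U(1)-U(0)>0$. In particular $S>0$. Since
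$\dot U=\hat F^\top U+U\hat F+\hat G^\top U\hat G$,
\[
\hat F^\top S+S\hat F+\hat G^\top S\hat G=U(1)-U(0)>0 .
\]
Use the feedback $u=0$, $Z=S\hat GS^{-1}Y$ in the forward equation, and put $y=S^{-1}Y$.
The drift of $\langle S^{-1}Y,Y\rangle$ is
\[
-2\langle y,\hat F^\top Sy+\hat G^\top S\hat Gy\rangle+\langle S\hat Gy,\hat Gy\rangle
=-\big\langle(U(1)-U(0))y,y\big\rangle .
\]
This is negative definite, so (H1) holds.

\textbf{Step 2. (Growth of the value)} As $B=0$, the optimal control is $0$, and
\eqref{dual} and \eqref{energy} apply to $(\bar Y_T,\bar Z_T)$ with $\Psi=\hat\Phi$. For
$\xi=\hat\ell/|\hat\ell|$ we have $\bar Y_T\equiv\xi$ and $\bar Z_T\equiv0$. Hence
$\bar V(T)\geqslant T/2$.

If $P$ has no integer zero, \eqref{dual} gives $\|\bar Y_T(t)\|_2\leqslant K$. Then
\eqref{energy} gives $\bar V(T)\leqslant KT$ for $T\geqslant1$.

For the other case, average the identity
$\E\bar Y_T(0)=\E\bar Y_T(t)-\E\int_0^t(A\bar Y_T+C\bar Z_T)ds$ over $t\in[0,1]$. This
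gives $|\E\bar Y_T(0)|^2\leqslant KV_T(\xi)$. By \eqref{dual},
$\bar V(T)\geqslant K^{-1}(\E|\hat\Phi(T)|)^2$, which grows exponentially if $P$ has an
integer zero. Lemma \ref{le-H10} gives the last assertion.
\end{proof}

\subsection{Algebraic criteria}
The proof below uses the classical description of moment Lyapunov exponents as principal
eigenvalues \cite{Arn}. For switched systems, a failure of semialgebraicity was found by
Kozyakin \cite{Koz}, by a different argument.

\begin{proof}[Proof of Theorem \ref{th-alg}]
\textbf{Step 1. (The semialgebraic cases)} For $p=\dt$, condition (c) of Lemma
\ref{le-crit} says that $e^{tM}$ is bounded on $t\geqslant0$, where $M=F+(\mu-1)I$. The
quantity $\E|\Phi|^2$ is comparable to $|\E(\Phi\otimes\Phi)|$. So for $p=2$ the
condition is the same with
\[
M=F\otimes I+I\otimes F+G\otimes G+2(\mu-1)I .
\]
Boundedness of $e^{tM}$ is equivalent to the existence of $S>0$ with
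$M^\top S+SM\leqslant0$. The Tarski--Seidenberg theorem gives both assertions for these
two values of $p$. For $n=1$ and $p\in[2,\infty]$, condition (c) reads
$\mu\leqslant1-F-\frac12(p'-1)G^2$.

\textbf{Step 2. (A planar family)} Now let $2<p\leqslant\infty$ and $q=p'\in[1,2)$. For
$a\geqslant1$ take
\[
F_a=\begin{pmatrix}a-\frac12&0\\0&-a-\frac12\end{pmatrix},\qquad
G=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
In polar coordinates, a nonzero solution of $d\X=F_a\X dt+G\X dW$ satisfies
\[
d\log|\X|=a\cos2\vartheta\,dt,\qquad d\vartheta=-a\sin2\vartheta\,dt+dW .
\]
On $[0,\pi/2]$, with Neumann conditions, consider
\[
\mathcal L_{q,a}f=\tfrac12f''-a\sin2\vartheta\,f'+qa\cos2\vartheta\,f .
\]
This is a regular Sturm--Liouville operator, self-adjoint for the weight
$e^{a\cos2\vartheta}$. Let $\lambda_0(q,a)>\lambda_1(q,a)>\cdots$ be its eigenvalues. The
positive eigenfunction $f_0$ extends to an even $\pi$-periodic solution on $\R$. Then
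$e^{-\lambda_0t}|\X|^qf_0(\vartheta)$ is a martingale, so $\E|\Phi(t)|^q$ is comparable
to $e^{\lambda_0t}$. From $|\Phi(t)|\leqslant e^{at}$ and $|\E\Phi(t)|=e^{(a-1/2)t}$ we
get
\begin{equation}\label{l0}
-q/2\leqslant\lambda_0(q,a)-qa\leqslant0 .
\end{equation}

For $\lambda=-1-\sqrt{1+4a^2}$, the function $\cos2\vartheta+2a/\lambda$ is an
eigenfunction of $\mathcal L_{2,a}$ with eigenvalue $\lambda$. It has exactly one zero in
$(0,\pi/2)$, so $\lambda=\lambda_1(2,a)$. As
$\mathcal L_{q,a}\leqslant\mathcal L_{2,a}+(2-q)a$, the min-max principle yields
\begin{equation}\label{l1}
\lambda_1(q,a)<-qa-1 .
\end{equation}

Let $\epsilon=(4a+6)^{-1/2}$. By Lemma \ref{le-crit}, the largest exponent admissible for
$\Xi_p$ in $\mathcal P(\epsilon^2F_a,\epsilon G)$ is $1-\epsilon^2\lambda_0(q,a)/q$. It
is less than $1$, so it does not change when both matrices are padded with zeros to any
size $n\geqslant2$. Suppose that $\mathcal T^n_p$ is semialgebraic for some
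$n\geqslant2$. Then $a\mapsto\lambda_0(q,a)$ is semialgebraic on $[1,\infty)$.

\textbf{Step 3. (Analytic continuation)} By \eqref{l0} and Puiseux's theorem,
$\lambda_0(q,a)=qa+h(a^{-1/l})$ for large $a$, where $h$ is holomorphic near $0$ and
$h(0)\geqslant-q/2>-1$. For complex $a,\lambda$ let $\Delta(a,\lambda)=f'(\pi/2)$, where
$\mathcal L_{q,a}f=\lambda f$, $f(0)=1$ and $f'(0)=0$. The function $\Delta$ is entire,
and it vanishes exactly when $\lambda$ is a Neumann eigenvalue. The identity
\[
\Delta\big(\zeta^{-l},\,q\zeta^{-l}+h(\zeta)\big)=0
\]
holds for small $\zeta>0$, and therefore on a punctured disc. Taking
$\zeta=e^{i\pi/l}a^{-1/l}$ shows that $\mathcal L_{q,-a}$ has an eigenvalue
\[
\lambda_*(a)=-qa+h(0)+o(1),\qquad a\to\infty .
\]
The reflection $\vartheta\mapsto\pi/2-\vartheta$ carries $\mathcal L_{q,-a}$ to
$\mathcal L_{q,a}$. So $\lambda_*(a)$ is an eigenvalue of $\mathcal L_{q,a}$, and in
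particular it is real. By \eqref{l0} and \eqref{l1}, for large $a$ it lies strictly
between $\lambda_1(q,a)$ and $\lambda_0(q,a)$. This is a contradiction.
\end{proof}

\end{document}
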